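\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}

\begin{document}
\title{A Short Proof of the Regret Bound for\\
Anytime Minibatch with Delayed Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Anytime Minibatch with Delayed Gradients (AMB-DG) is a dual averaging scheme
that uses stale minibatch gradients of random size. Al-Lawati and Draper
bounded its regret on smooth convex problems with the help of two lemmas of
Agarwal and Duchi. We give a short proof that uses neither. It rests on the
observation that the effect of a changing step size on the movement of the
iterates telescopes. The proof removes one term of the bound and divides
another by at least four, under a second-moment hypothesis that the original
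proof needs but the theorem does not state. A separate short argument shows
that this hypothesis can be dropped. The theorem therefore holds as stated,
with its constants, at every noise level.
\end{abstract}

\section{Introduction}

In distributed stochastic optimization, workers that wait for fresh parameters
waste time, and workers that do not wait return stale gradients. The AMB-DG
scheme of Al-Lawati and Draper \cite{ambdg} takes the second course. Its main
guarantee \cite[Thm.~IV.1]{ambdg} is an explicit regret bound of order
$\sqrt m$, where $m$ is the expected number of samples. The delay contributes
only lower-order terms.

The proof in \cite{ambdg} follows Agarwal and Duchi \cite{ad} and imports two
of their lemmas. One controls the difference between current and stale
gradients. The other bounds each step of dual averaging. In \cite{ad} the
latter relies on a bound for the second moment of the \emph{stochastic}
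gradients, whereas \cite{ambdg} assumes only a Lipschitz \emph{expected} loss
and a bounded variance. There are thus two statements to consider: the one that
the original argument establishes, and the more general one that is printed.

We prove both. The first follows from two telescoping sums and comes out with a
smaller bound. For the second we reuse one of these sums on an auxiliary
sequence, in which the true gradients arrive without delay while the noise
keeps its original timing. Apart from textbook convexity, the only outside
result used is the Baillon--Haddad inequality, and only the second argument
needs it.

Sec.~\ref{sec:rel} discusses earlier work and Sec.~\ref{sec:scheme} recalls the
scheme. Sec.~\ref{sec:res} states the results and compares the proofs, and
Sec.~\ref{sec:conc} concludes. The two arguments occupy
Appendices~\ref{app:short} and~\ref{app:full}.

\section{Related Work}\label{sec:rel}

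Dual averaging is due to Nesterov \cite{nesterov}; see also
\cite{xiao,mcmahan}. Our Lemma~\ref{lem:basic} is its standard estimate, with
the noise absorbed by strong convexity as in \cite{lan,dekel}. The bound of
\cite{ambdg} is a variable-minibatch version of \cite[Thm.~1]{ad}.

The work closest to our first argument is that of Feyzmahdavian, Aytekin and
Johansson \cite{faj} on mirror descent. They linearize the loss at the stale
point and split the resulting squared distance into $\tau+1$ steps, where
$\tau$ is the delay. We borrow both devices. They then absorb these steps by
taking a step size below $1/(L(\tau+1)^2)$, with $L$ the smoothness constant.
The step size of AMB-DG need not satisfy this condition. We use the movement
bound of Lemma~\ref{lem:move} instead.

Another line of work compares the iterates with a virtual sequence
\cite{mania}. It gives sharp rates for unconstrained stochastic gradient
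descent \cite{sk,mbew}, and has been applied to constrained and composite dual
averaging in \cite{jgs,gao}. Our second argument belongs to this line. Its
virtual point looks one gradient ahead, as in optimistic online learning
\cite{rs}, whose relation to delay is studied in \cite{flaspohler,hsieh}.
Offsetting errors against the gap in the convexity inequality is also a known
device \cite{modular}. However, Drori \cite{drori} showed that the usual lower
bound on this gap can fail for a function that is smooth only on a convex
subset, which is the setting of \cite{ambdg}. Lemma~\ref{lem:log} is a
substitute, obtained, like Drori's bounds, by accumulating a local inequality
along a segment. We have not found Lemma~\ref{lem:move}, Lemma~\ref{lem:log} or
the sequence \eqref{eq:virtual} in earlier work.

\section{AMB-DG Scheme}\label{sec:scheme}

\subsection{System Model}

A master is connected to $n$ workers. During epoch $t\ge1$, worker $i$ draws
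$b_i(t)$ samples $x_i(t,s)$, i.i.d.\ from a distribution $P$. The counts
$b_i(t)$ are i.i.d.\ and independent of the samples. The total
$b(t)=\sum_i b_i(t)$ has mean $\bar b$ and satisfies $b(t)\ge\hat b>0$. Over
$T\ge1$ epochs the expected number of samples is $m=T\bar b$. Every gradient is
stale by a fixed number $\tau\ge0$ of epochs.

\subsection{Algorithmic Description}

The goal is to minimize $F(w)=\E_P[f(w,x)]$ over a closed convex set
$\W\subseteq\mathbb R^d$. Given a proximal function $\psi$, the master starts
from $z_1=0$ and computes
\begin{equation}\label{eq:alg}
w_t=\arg\min_{w\in\W}\big\{\langle z_t,w\rangle+\beta_t\psi(w)\big\},\qquad
g_t=\frac1{b(t)}\sum_{i=1}^n\sum_{s=1}^{b_i(t)}
\nabla f\big(w_{t-\tau},x_i(t,s)\big),\qquad z_{t+1}=z_t+g_t .
\end{equation}
Here $w_t=w_1$ for $t\le0$. The step size $\alpha(t)=1/\beta_t$ is that of
\cite{ambdg}:
\[
\beta_t=L+\eta_t,\qquad \eta_t=\sqrt{(t+\tau)/\bar b}.
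\]

\section{Convergence Results}\label{sec:res}

The regret charges each new iterate on the samples of the following
epoch:\footnote{In \cite[Eq.~(14)]{ambdg} the inner limit is printed as
$b_i(t)$. The samples $x_i(t+1,s)$ are defined for $s\le b_i(t+1)$, and the
proof there treats the count as independent of $w_{t+1}$. We have corrected the
index accordingly.}
\[
R(T)=\sum_{t=1}^T\sum_{i=1}^n\sum_{s=1}^{b_i(t+1)}
\Big[f\big(w_{t+1},x_i(t+1,s)\big)-f\big(w^*,x_i(t+1,s)\big)\Big].
\]

\subsection{Preliminaries}\label{sec:pre}

We make the assumptions of \cite{ambdg}. Norms are Euclidean.
\begin{itemize}
\item Each $f(\cdot,x)$ is convex and differentiable, with $L$-Lipschitz
gradient on $\W$, and $\nabla F=\E_P[\nabla f(\cdot,x)]$.
\item $F$ is $J$-Lipschitz on $\W$ and has a minimizer $w^*\in\W$.
\item $\E_P\|\nabla f(w,x)-\nabla F(w)\|^2\le\sigma^2$ for all $w\in\W$.
\item $\psi$ is $1$-strongly convex and, as in \cite[App.~A]{ambdg},
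nonnegative. For some $C\ge0$ we have $\psi(w^*)\le C^2/2$, and the Bregman
divergence satisfies $D_\psi(w^*,w)\le C^2$ on $\W$.
\end{itemize}
The last condition is used only through its consequence
$\|w-w^*\|\le\sqrt2\,C$. We project all gradients onto the span of $\W-w^*$,
which preserves the iterates and the assumptions. We may then regard $\W$ as
having nonempty interior, so that $\|\nabla F\|\le J$ on $\W$.

\subsection{Regret and Convergence Analysis}

The first theorem is \cite[Thm.~IV.1]{ambdg}.

\begin{thm}\label{thm:main}
Under the assumptions of Sec.~\ref{sec:pre},
\begin{equation}\label{eq:main}
\E[R(T)]\le\bar b\,\frac{C^2}2\Big(L+\sqrt{(T+1+\tau)/\bar b}\Big)
+2\tau JC\bar b+2LJ^2(\tau+1)^2\bar b^2(1+\log T)
+\frac{\bar b}{\hat b}\sigma^2\sqrt m .
\end{equation}
\end{thm}

The second is phrased in terms of $\Gamma^2=\sup_t\E\|g_t\|^2$, which is at
most $J^2+\sigma^2/\hat b$.

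\begin{thm}\label{thm:short}
Under the same assumptions,
\begin{equation}\label{eq:short}
\E[R(T)]\le\bar b\,\frac{C^2}2\Big(L+\sqrt{(T+1+\tau)/\bar b}\Big)
+\frac12L\Gamma^2\tau(\tau+2)\bar b^2(1+\log T)
+\frac{\bar b}{\hat b}\sigma^2\sqrt m .
\end{equation}
In particular, \eqref{eq:main} holds, even without the term $2\tau JC\bar b$,
if $\Gamma\le2J$ or $\tau L=0$.
\end{thm}

\begin{cor}\label{cor:gap}
Let $\hat w(T)=\frac1T\sum_{t=1}^Tw_{t+1}$. Then $\E[F(\hat w(T))]-F(w^*)$ is
at most $1/m$ times the right side of \eqref{eq:main}, and at most $1/m$ times
the right side of \eqref{eq:short}.
\end{cor}

The first of these two bounds is \cite[Cor.~IV.2]{ambdg}.
Theorem~\ref{thm:short} is proved in Appendix~\ref{app:short}, and
Theorem~\ref{thm:main} and the corollary in Appendix~\ref{app:full}.

\subsection{Discussion}

The original proof uses the estimate $\E\|w_{t+1}-w_t\|^2\le4J^2/\eta_t^2$
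\cite[Lem.~A.3]{ambdg}. This does not follow from the assumptions above. Take
$\W=[-1,1]$, $\psi(w)=w^2/2$ and $f(w,x)=xw$, with one uniform sample
$x\in\{-1,1\}$ per epoch. Then $F=0$, so every $J>0$ is admissible, yet
$|w_2-w_1|=1/\beta_2$. The missing hypothesis is Assumption~A of \cite{ad},
namely $\E_P\|\nabla f(w,x)\|^2\le J^2$.

That hypothesis gives $\Gamma\le J$. Hence Appendix~\ref{app:short} alone
replaces the original proof together with the lemmas it imports. It is shorter
for two reasons. First, linearizing at the stale point means that no difference
of gradients appears, so the first imported lemma and the term $2\tau JC\bar b$
disappear. Second, only the \emph{sum} of the squared steps is needed. The
growth of $\beta_t$, which complicates the bound on a single step, makes a
nonpositive contribution to the bound on this sum. Without the extra
hypothesis, Appendix~\ref{app:short} still gives \eqref{eq:main} whenever
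$\sigma^2\le3\hat bJ^2$.

Appendix~\ref{app:full} is needed only for larger noise, a case that the
original argument does not reach. There the movement of the iterates cannot be
bounded in terms of $J$. We therefore compare $w_t$ with a point built from the
same noise and the same $\beta_t$, so that both cancel in the comparison.

\section{Conclusion}\label{sec:conc}

Under the second-moment hypothesis, the regret bound of AMB-DG follows in
sharper form from the standard dual averaging estimate and a telescoping bound
on the movement of the iterates. Without that hypothesis, the stated bound
follows by applying the same estimate to an auxiliary sequence. We have treated
the master--worker scheme with a fixed delay, and have not revisited the
decentralized extension of \cite{ambdg}.

\appendices

\section{Proof of Theorem \ref{thm:short}}\label{app:short}

After a translation and the subtraction of constants, we may assume that
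$w^*=0$, $F(0)=0$ and $\psi(w_1)=\min_\W\psi=0$. Write
\[
k=\tau+1,\qquad G_t=\nabla F(w_t),\qquad \xi_t=g_t-G_{t-\tau},\qquad
B=\frac{C^2}2\beta_{T+1}+\frac{\sigma^2}{\hat b}\sqrt m .
\]
Let $\mathcal F_t$ be generated by the counts and samples of the epochs before
$t$. It determines $w_1,\dots,w_t$ and is independent of epoch $t$.
Conditioning on $\mathcal F_t$ and on the counts of epoch $t$ gives
\begin{equation}\label{eq:S}
\E[\xi_t\mid\mathcal F_t]=0,\qquad \E\|\xi_t\|^2\le\frac{\sigma^2}{\hat b},
\qquad \E[R(T)]=\bar b\,S,\quad\text{where } S=\sum_{t=1}^T\E F(w_{t+1}).
\end{equation}

If $v$ minimizes $H=\langle y,\cdot\rangle+\beta\psi$ over $\W$, then strong
convexity gives
\begin{equation}\label{eq:growth}
H(u)\ge H(v)+\tfrac\beta2\|u-v\|^2\qquad(u\in\W).
\end{equation}
If also $v'$ minimizes $\langle y',\cdot\rangle+\beta'\psi$ with
$\beta'\ge\beta$, then adding two instances of \eqref{eq:growth} gives
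\begin{equation}\label{eq:two}
\beta\|v-v'\|^2\le\langle y'-y,v-v'\rangle
+(\beta'-\beta)\big(\psi(v)-\psi(v')\big).
\end{equation}

\begin{lem}\label{lem:basic}
Let $y_t$ be $\mathcal F_t$-measurable and satisfy $y_{t+1}=y_t+a_t+\xi_t$,
where the $a_t$ are bounded random vectors. Let $v_t$ minimize
$H_t=\langle y_t,\cdot\rangle+\beta_t\psi$ over $\W$. Then
\[
\sum_{t=1}^T\E\Big[\langle a_t,v_{t+1}\rangle
+\tfrac L2\|v_{t+1}-v_t\|^2\Big]\le B-H_1(v_1).
\]
\end{lem}

\begin{proof}
By $(\beta_{t+1}-\beta_t)\psi\ge0$ and \eqref{eq:growth}, and then by Young's
inequality for $\langle\xi_t,v_{t+1}-v_t\rangle$,
\begin{align*}
H_{t+1}(v_{t+1})-H_t(v_t)
&\ge\langle a_t+\xi_t,v_{t+1}\rangle+\tfrac{L+\eta_t}2\|v_{t+1}-v_t\|^2\\
&\ge\langle a_t,v_{t+1}\rangle+\tfrac L2\|v_{t+1}-v_t\|^2
+\langle\xi_t,v_t\rangle-\frac{\|\xi_t\|^2}{2\eta_t}.
\end{align*}
Sum over $t$ and use $H_{T+1}(v_{T+1})\le H_{T+1}(0)\le\beta_{T+1}C^2/2$. Then
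take expectations, noting that $\E\langle\xi_t,v_t\rangle=0$ and
$\sum_{t=1}^T1/(2\eta_t)\le\sqrt m$.
\end{proof}

\begin{lem}\label{lem:move}
Let $\Delta_t=\|w_{t+1}-w_t\|$. On every sample path,
$\sum_{t=1}^T\Delta_t^2\le\sum_{t=1}^T\|g_t\|^2/\beta_t^2$.
\end{lem}

\begin{proof}
The numbers $\lambda_t=2(\beta_{t+1}-\beta_t)/\beta_t$ are positive and
decreasing, because $\beta_t$ is increasing and concave in $t$. Apply
\eqref{eq:two} to $w_t$ and $w_{t+1}$, and multiply by $2/\beta_t$:
\[
2\Delta_t^2\le\frac{2\|g_t\|\Delta_t}{\beta_t}
+\lambda_t\big(\psi(w_t)-\psi(w_{t+1})\big)
\le\Delta_t^2+\frac{\|g_t\|^2}{\beta_t^2}
+\lambda_t\psi(w_t)-\lambda_{t+1}\psi(w_{t+1}).
\]
Since $\psi(w_1)=0$, the last two terms telescope to
$-\lambda_{T+1}\psi(w_{T+1})\le0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:short}]
Convexity gives $F(w_{t-\tau})\le\langle G_{t-\tau},w_{t-\tau}\rangle$. By
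smoothness at $w_{t-\tau}$ and the Cauchy--Schwarz inequality,
\[
F(w_{t+1})\le\langle G_{t-\tau},w_{t+1}\rangle
+\frac L2\|w_{t+1}-w_{t-\tau}\|^2
\le\langle G_{t-\tau},w_{t+1}\rangle+\frac{Lk}2\sum_{j=t-\tau}^t\Delta_j^2 .
\]
Sum over $t$. Each $\Delta_j^2$ occurs at most $k$ times, and $\Delta_j=0$ for
$j\le0$. Apply Lemma~\ref{lem:basic} with $y_t=z_t$ and $a_t=G_{t-\tau}$, for
which $v_t=w_t$ and $H_1(v_1)=0$. Then apply Lemma~\ref{lem:move} and
$\beta_t^2\ge t/\bar b$. This gives
\[
S\le B+\frac L2(k^2-1)\sum_{t=1}^T\E\Delta_t^2
\le B+\frac L2\tau(\tau+2)\Gamma^2\bar b(1+\log T).
\]
Multiplying by $\bar b$ yields \eqref{eq:short}.
\end{proof}

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:gap}}
\label{app:full}

\subsection{Proof of Theorem \ref{thm:main}}

We keep the notation above. By Theorem~\ref{thm:short} we may assume $\tau\ge1$
and $L>0$. The Baillon--Haddad inequality states that a convex function with
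$L$-Lipschitz gradient on an open convex set satisfies
\begin{equation}\label{eq:bh}
\|\nabla F(u)-\nabla F(v)\|^2\le L\langle\nabla F(u)-\nabla F(v),u-v\rangle
\end{equation}
on that set \cite[Thm.~3.1]{pv}. (For $C^2$ functions it follows from
$A^2\preceq LA$, where $A$ is the average Hessian on the segment $[u,v]$;
mollification gives the general case.) By continuity, \eqref{eq:bh} extends
from the interior of $\W$ to all of $\W$.

\begin{lem}\label{lem:log}
Let $u\in\W$ and $D(u)=\langle\nabla F(u),u\rangle-F(u)\ge0$. For every
$\Lambda>0$,
\[
\|\nabla F(u)-\nabla F(0)\|\le Le^{-\Lambda}\|u\|+\sqrt{L\Lambda D(u)}.
\]
\end{lem}

\begin{proof}
The map $h(\theta)=\nabla F(\theta u)$ is Lipschitz on $[0,1]$, and
\eqref{eq:bh} gives $\|h'\|^2\le L\langle h',u\rangle$ almost everywhere.
Integration by parts gives
$\int_0^1\theta\langle h',u\rangle\,d\theta=D(u)$. By Cauchy--Schwarz,
\[
\|h(1)-h(e^{-\Lambda})\|^2\le\int_{e^{-\Lambda}}^1\frac{d\theta}\theta
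\int_0^1\theta\|h'\|^2\,d\theta\le\Lambda LD(u).
\]
Finally, $\|h(e^{-\Lambda})-h(0)\|\le Le^{-\Lambda}\|u\|$.
\end{proof}

Put $p=\nabla F(0)$, $q_t=G_t-p$, $Q_t=\|q_t\|\le2J$ and $D_t=D(w_t)$. Fix the
constants
\[
\mu=\tfrac15,\qquad c=1+\mu,\qquad\Lambda=1+\log T,\qquad K=kL\Lambda,\qquad
U=2\bar bkJ^2K .
\]
Since $k\le2\tau$, it suffices by \eqref{eq:S} to prove $S\le B+kJC+U$.

\subsubsection*{The auxiliary sequence}

Define $H_t$ and $v_t$ as in Lemma~\ref{lem:basic} from
\begin{equation}\label{eq:virtual}
y_t=z_t+\sum_{j=t-\tau}^t(q_j-\mu p).
\end{equation}
The terms $q_j$ undo the delay, and the small shift $-\mu p$ will supply the
negative term in \eqref{eq:X}. The vector $y_t$ is $\mathcal F_t$-measurable,
and $y_{t+1}=y_t+G_{t+1}+\xi_t$. So Lemma~\ref{lem:basic} applies with
$a_t=G_{t+1}$, and it controls the first term of the identity
\[
F(w_t)=\langle G_t,v_t\rangle+X_t-D_t,\qquad
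X_t=\langle G_t,w_t-v_t\rangle .
\]
Let $\tilde D_t=\frac1c\big(\mu D_t+\frac1k\sum_{j=t-\tau}^tD_j\big)$, and let
$\tilde Q_t$ be the same weighted average of the $Q_j$. In
$\sum_{t=2}^{T+1}\tilde D_t$, each index $j\ge2$ has total weight at most $1$,
and the indices $j\le1$ together have weight at most $\tau/(2c)\le k/2$. Hence
\begin{equation}\label{eq:split}
S\le B+\Big[\frac k2D_1-H_1(v_1)\Big]+\sum_{t=2}^{T+1}\E\big[X_t-\tilde D_t\big].
\end{equation}

\subsubsection*{The terms with $t\ge2$}

Let $\delta=w_t-v_t$. By \eqref{eq:two} with $\beta=\beta'=\beta_t$, and since
$p=G_t-q_t$,
\[
\beta_t\|\delta\|^2\le\langle y_t-z_t,\delta\rangle
=\Big\langle\mu kq_t+\sum_{j=t-\tau}^tq_j,\ \delta\Big\rangle-\mu kX_t
\le ck\tilde Q_t\|\delta\|-\mu kX_t .
\]
Put $\gamma=X_t/\|\delta\|$ if $X_t>0$, and $\gamma=0$ otherwise. Then
$0\le\gamma\le J$ and
\begin{equation}\label{eq:X}
X_t\le\frac{k\gamma}{\beta_t}\big(c\tilde Q_t-\mu\gamma\big).
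\end{equation}
We insert two bounds on $\tilde Q_t$. First, $\tilde Q_t\le2J$ gives
$X_t\le(2+\mu)kJ^2/\beta_t$, because $\gamma(2cJ-\mu\gamma)$ increases on
$[0,J]$. Second, Lemma~\ref{lem:log} and the concavity of the square root give
$\tilde Q_t\le\sqrt2LC/(eT)+(L\Lambda\tilde D_t)^{1/2}$. With $\beta_t\ge L$
and $a\sqrt D-D\le a^2/4$, this turns \eqref{eq:X} into
\[
X_t-\tilde D_t\le\frac{\sqrt2\,ckJC}{eT}
+\frac{k\gamma^2}{\beta_t}\Big(\frac{c^2K}{4\beta_t}-\mu\Big).
\]
To combine the two bounds, let $r_t=\eta_t/K$ and define the nonincreasing
function
\[
\varphi(r)=\min\Big\{2+\mu,\ \Big(\frac{c^2}{4r}-\mu\Big)_+\Big\},\qquad r>0 .
\]
From $\eta_t^2-\eta_{t-1}^2=1/\bar b$ we get
$1/\beta_t\le1/\eta_t\le2\bar bK(r_t-r_{t-1})$. Therefore
\begin{equation}\label{eq:late}
X_t-\tilde D_t-\frac{\sqrt2\,ckJC}{eT}
\le\frac{kJ^2}{\beta_t}\varphi\Big(\frac{\beta_t}K\Big)
\le U\int_{r_{t-1}}^{r_t}\varphi(r)\,dr .
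\end{equation}

\subsubsection*{The initial term}

We have $y_1=k(q_1-\mu p)$, and $\psi(v_1)\ge\frac12\|v_1-w_1\|^2$ by
\eqref{eq:growth}. Young's inequality then gives
\[
-H_1(v_1)\le\sqrt2\,\mu kJC-k\langle q_1,w_1\rangle+\frac{k^2Q_1^2}{2\beta_1}.
\]
Also $D_1\le\langle q_1,w_1\rangle$, because $F(w_1)\ge\langle p,w_1\rangle$,
and $\langle q_1,w_1\rangle\ge Q_1^2/L$ by \eqref{eq:bh}. Thus
\begin{equation}\label{eq:early}
\frac k2D_1-H_1(v_1)-\sqrt2\,\mu kJC
\le\frac{kQ_1^2}2\Big(\frac k{\beta_1}-\frac1L\Big)
\le Ur_1(1-r_1)_+\le U\int_0^{r_1}\varphi(r)\,dr .
\end{equation}
The second step uses $Q_1\le2J$, $\beta_1\ge Kr_1$, $1/L\ge k/K$ and
$k=\bar bK^2r_1^2$. The third uses $r_1(1-r_1)_+\le\min\{r_1,\frac14\}$ and
$\varphi\ge1$ on $(0,\frac14]$.

\subsubsection*{Summation}

Integrating over the level sets of $\varphi$,
\[
\int_0^\infty\varphi(r)\,dr=\int_0^{2+\mu}\frac{c^2\,d\ell}{4(\ell+\mu)}
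=\frac9{25}\log12<0.9 .
\]
Moreover $\sqrt2(\mu+c/e)<0.91$. Substituting \eqref{eq:late} and
\eqref{eq:early} in \eqref{eq:split} gives $S\le B+kJC+U$, which proves
Theorem~\ref{thm:main}. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:gap}}

By convexity and \eqref{eq:S}, $\E F(\hat w(T))\le S/T=\E[R(T)]/m$. Now apply
Theorems~\ref{thm:main} and~\ref{thm:short}. \hfill$\square$

\end{document}
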